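\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textsc{Separation of variables in two-dimensional L\'evy process-driven hypothesis testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors run sequential tests whose statistics form a two-dimensional L\'evy process. We ask when the probability of a correct decision is a product of one function of each starting coordinate. If neither statistic is monotone or compound Poisson, we prove that factorization on a \emph{single} rectangle forces the two processes to be independent. No condition is placed on moments, densities, or the signs of the jumps. In the compound Poisson case, we find all generators for which factorization holds on every rectangle. We also prove that the two-sided exit probabilities of a non-monotone real L\'evy process determine its generator up to a constant factor. As an application, we obtain a non-product-form theorem for parallel finite buffers, and show that it fails for infinite buffers.
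\end{abstract}

\textsc{JEL classification codes:} C12, C44, C62.

\section{Introduction}

The \emph{sequential probability ratio test} (see \cite{Wald}) follows a log-likelihood ratio until it leaves an interval, and chooses a hypothesis according to the side of the exit. With two sensors, each of which may or may not receive a signal, there are four hypotheses. A simple procedure runs one test at each sensor and reports the pair of decisions. The two intervals form a rectangle, and the probability of a correct decision is a function of the starting point in that rectangle.

In \cite{CH} this procedure is analyzed for Brownian observations. For uncorrelated noise the correct-decision probabilities are products, and this makes it possible to compute the thresholds. In the paper \cite{RS} the observations are L\'evy processes, and the generators contain a term for simultaneous jumps. Separation of variables is used there to construct sub-solutions and super-solutions \cite[Theorem 3.6]{RS}. This raises a question: \emph{for which generators does the solution itself separate?}

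Independence of the two processes is sufficient. It is not clear that it is necessary, since each sensor reports only one bit, and the effects of Gaussian correlation and of simultaneous jumps of different signs might cancel. Such cancellation does occur in a quadrant. We show that in a bounded rectangle it requires a compound Poisson coordinate (Theorem \ref{main}). We then describe all processes for which it occurs in every rectangle (Theorem \ref{class}).

The closest earlier results known to us concern product-form stationary laws, to which our question is linked by the duality of \cite{Sieg}. For reflected Brownian motion in an orthant, product form is characterized in \cite{HW}. In \cite{K96,K00} it is ruled out, apart from trivial cases, for two-dimensional fluid networks with infinite buffers and nondecreasing L\'evy inputs. We treat parallel finite buffers, and allow jumps of both signs and paths of unbounded variation.

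Our classification rests on a uniqueness result in one dimension. In \cite{BGM} it is shown that the full hitting distributions of a Markov process determine it up to a time change. In \cite{Kw}, which settles a conjecture from \cite{CD}, a random walk or L\'evy process is recovered from its upward space-time Wiener--Hopf factor. Uniqueness of the spatial Wiener--Hopf factorization is proved in \cite{DSTW}. Theorem \ref{inverse} below uses neither exit times nor exit positions, but only the probability of leaving each interval upward.

Several ideas are adapted from elsewhere. The weight in Lemma \ref{weight} comes from a multiplier of Pohozaev type (see \cite{ROS} for the fractional Laplacian). Its integrability is proved by counting extrema of the kind studied in \cite{NP}. Lemma \ref{kernel} is inspired by the recovery of an operator with a difference kernel from two special solutions (see \cite{Sakh}). The device of confining a distribution to one point also appears in \cite{DSTW}.

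The paper proceeds as follows. Section \ref{one} proves the theorem for one rectangle. Section \ref{all} recovers the generator from exit probabilities and treats the compound Poisson case. Section \ref{app} gives applications to testing and to queues, and Section \ref{conc} concludes.

\section{Independence from a Single Rectangle}
\label{one}

Fix one of the four hypotheses, and let $u=(u^{(1)},u^{(2)})$ be the pair of test statistics. We assume only that $u$ is a L\'evy process started at $0$ and that \emph{neither coordinate has monotone paths}. A monotone coordinate would have a deterministic decision. Throughout, a compound Poisson process has no drift.

Let $\cL$, $\nu$ and $\rho$ be the generator, the L\'evy measure and the off-diagonal Gaussian covariance of $u$. Let $\cL_k$ and $\nu_k$ be the generator and L\'evy measure of $u^{(k)}$, and let $\nu^\circ$ be the restriction of $\nu$ to $\{y_1y_2\neq0\}$. By the L\'evy--Khintchine formula, the coordinates are independent if and only if $\rho=0$ and $\nu^\circ=0$.

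Let $R=(0,a_1)\times(0,a_2)$. For $x\in\R^2$, sensor $k$ stops when $x_k+u^{(k)}$ is first outside $(0,a_k)$. It decides $d_k=1$ if the value is then at least $a_k$, and $d_k=0$ otherwise. This is the rule of \cite{CH,RS} with thresholds $-x_k$ and $a_k-x_k$. Put $\xi_{ij}(x)=P(d_1=i,d_2=j)$.

\begin{definition}
The rectangle $R$ is \emph{separating} if $d_1$ and $d_2$ are independent for Lebesgue almost every $x\in R$.
\end{definition}

If some $\xi_{ij}$ equals $f(x_1)g(x_2)$ on the closed rectangle, then $R$ is separating. Indeed, $\xi_{ij}=1$ at one corner, and on the two adjacent sides it equals $P(d_1=i)$ and $P(d_2=j)$.

We begin in one dimension. Let $X$ be a non-monotone real L\'evy process with L\'evy measure $\nu_X$, running supremum $\overline X$ and running infimum $\underline X$. Fix $a>0$. Raising the starting point cannot turn an upward exit into a downward one. Hence there is a random \emph{critical point} $Y\in[0,a]$ such that $x+X$ leaves $(0,a)$ upward for $x>Y$ and downward for $x<Y$. Using the closed interval gives the same $Y$. From the definition,
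\begin{equation}\label{trap}
\overline X_t-\underline X_t<a\quad\Longrightarrow\quad-\underline X_t\le Y\le a-\overline X_t .
\end{equation}
Let $\mu$ be the law of $Y$, and let $h(x)=P(Y\le x)$ for $x\in\R$. Outside a countable set, $h$ is the probability of an upward exit. Both exits are possible for a non-monotone process (see \cite{Vid}), so
\begin{equation}\label{proper}
0<h<1\quad\text{on }(0,a).
\end{equation}
Replacing $X$ by $-X$ replaces $Y$ by $a-Y$.

\begin{lemma}\label{atoms}
If $X$ is not compound Poisson, then $\mu$ has no atom in $(0,a)$ and $\mu\{0\}\mu\{a\}=0$. If $X$ has unbounded variation, then $\mu$ has no atoms at all.
\end{lemma}

\begin{proof}
Fix $x\in(0,a)$, and let $Y_t$ be the critical point of $X_{t+\cdot}-X_t$. With probability tending to one as $t\downarrow0$, the path $x+X$ stays in a compact subset of $(0,a)$ during $[0,t]$. In that case $Y=x$ exactly when $Y_t=x+X_t$. The last event has probability $E\,\mu\{x+X_t\}$. This is zero for almost every $t$, because the resolvent measures have no atoms unless $X$ is compound Poisson \cite[Proposition I.15]{Ber}. Thus $\mu\{x\}=0$.

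If $\mu\{0\}>0$, then \eqref{trap} and Blumenthal's zero-one law show that $X\ge0$ for an initial period, almost surely. If $\mu\{a\}>0$, the same holds for $-X$. If both hold, $X$ stays at $0$ for a positive time and is compound Poisson. Finally, by Rogozin's theorem \cite[Theorem 47.1]{Sato}, a process of unbounded variation enters both open half-lines immediately.
\end{proof}

Let $\cH(a)$ be the set of functions
\[
F(y)=\int\phi(x)\,[h(x+y)-h(x)]\,dx,\qquad\phi\in C_c^\infty(0,a).
\]
They are smooth and bounded, with $F(0)=0$ and $F'(y)=\int\phi(z-y)\,\mu(dz)$. For $X=u^{(k)}$ and $a=a_k$ we write $Y^{(k)}$, $\mu_k$, $h_k$ and $\cH_k(a_k)$.

\begin{lemma}\label{orth}
Let $F\in\cH_1(a_1)$ and $G\in\cH_2(a_2)$. Then $\cL_1F(0)=\cL_2G(0)=0$. If $R$ is separating, then also
\begin{equation}\label{gamma}
\rho F'(0)G'(0)+\int F(y_1)G(y_2)\,\nu^\circ(dy)=0 .
\end{equation}
\end{lemma}

\begin{proof}
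Let $F$ and $G$ come from $\phi_1$ and $\phi_2$. Choose $\eta>0$ smaller than the distance from the support of each $\phi_k$ to $\{0,a_k\}$. Let $S$ be the exit time of $u$ from $(-\eta,\eta)^2$. For $x$ in the support of $\phi_1\otimes\phi_2$, neither sensor stops before $S$, so $\xi_{11}(x)=E\,\xi_{11}(x+u_{t\wedge S})$. Therefore
\[
\Phi(y)=\int\phi_1(x_1)\phi_2(x_2)\,\xi_{11}(x+y)\,dx
\]
satisfies $E\,\Phi(u_{t\wedge S})=\Phi(0)$. Apply Dynkin's formula, divide by $t$, and let $t\downarrow0$. This gives $\cL\Phi(0)=0$. The same argument for one sensor gives the first assertion.

Outside $R$ one decision is deterministic. So if $R$ is separating, $\xi_{11}=h_1\otimes h_2$ almost everywhere in $\R^2$. Then $\Phi=(F+c_1)\otimes(G+c_2)$ for constants $c_1,c_2$. Hence $\cL(F\otimes G)(0)=0$, which is \eqref{gamma}.
\end{proof}

The integrand in \eqref{gamma} can change sign. The next lemma gives a combination of the increments of $h$ that has only one sign.

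\begin{lemma}\label{weight}
Suppose that $X$ is not compound Poisson and that $\mu\{0\}=0$. Let $V\in[0,a)$ have the law of $a-Y$, and put
\[
w(y)=E\big[(a-2V)\,(h(V+y)-h(V))\big].
\]
Then $0\le w\le a$ on $\R$, $w>0$ on $(0,\infty)$, and $\int w\,d\nu_X<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sign.} Write $V=a-Y'$, where $Y'$ is an independent copy of $Y$, and let $Z=Y+Y'-a$. Then
$w(y)=E[(2Y'-a)(\one_{\{Z\le y\}}-\one_{\{Z\le0\}})]$.
Exchanging $Y$ with $Y'$ and averaging, we obtain
\[
w(y)=\begin{cases}E[Z;\,0<Z\le y],&y\ge0,\\ E[-Z;\,y<Z\le0],&y<0.\end{cases}
\]
Thus $0\le w\le a$. By Lemma \ref{atoms}, $w$ is continuous on $(-a,a)$. By \eqref{proper} and $\mu\{0\}=0$, the support of $\mu$ contains $a$ and arbitrarily small positive numbers. So the support of $Z$ contains arbitrarily small positive numbers, and $w>0$ on $(0,\infty)$.

\emph{Step 2: counting extrema.} Extend $X$ to all real times, with stationary independent increments. For fixed $s$, let $Y_s$ and $Y_s'$ be the critical points of
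\[
v\mapsto X_{s+v}-X_s\qquad\text{and}\qquad v\mapsto X_{s-}-X_{(s-v)-}.
\]
Both paths have the law of $X$. Set $A_s=X_s-Y_s$ and $B_s=X_s-a+Y_s'$. After time $s$, the path leaves $(c,c+a)$ upward if $c<A_s$ and downward if $c>A_s$.

For a fixed interval $I=[s,t]$, let $m_I$ and $M_I$ be the infimum and supremum of $X$ on $I$. Applying \eqref{trap} forward from $s$ and backward from $t$ gives, almost surely,
\begin{equation}\label{trap2}
M_I-m_I<a\quad\Longrightarrow\quad A_s,\,B_t\in[M_I-a,\,m_I].
\end{equation}
Define the events
\[
C_I=\{m_I<B_s,\ m_I<A_t\},\qquad C_I'=\{M_I-a\ge B_s,\ M_I-a>A_t\}.
\]
Let $J=[s',t']$ with $s'\ge t$, and suppose that the oscillation of $X$ on $[s,t']$ is less than $a$. By \eqref{trap2} for $[t,t']$ and $[s,s']$, the events $C_I\cap C_J$ and $C_I'\cap C_J'$ would give, respectively,
\[
m_I<A_t\le m_J<B_{s'}\le m_I,\qquad M_I-a>A_t\ge M_J-a\ge B_{s'}\ge M_I-a.
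\]
Both are impossible.

Put $S_0=0$ and $S_{j+1}=\inf\{t>S_j:|X_t-X_{S_j}|>a/3\}$. The number $N$ of these renewal times in $(0,1]$ has finite mean. If $[s,t']\subset[0,1]$ has oscillation at least $a$, then $(s,t']$ contains some $S_j$.

Now divide $[0,1]$ into $n$ equal intervals, and pair off consecutively those on which $C_I$ occurs. Each pair spans an oscillation of at least $a$, so there are at most $2N+1$ such intervals. The same holds for $C_I'$. Also, at most $N$ of the $n$ intervals have oscillation at least $a$. By stationarity, for $I=[0,1/n]$,
\begin{equation}\label{count}
P(C_I)+P(C_I')+P(M_I-m_I\ge a)\le(5EN+2)/n .
\end{equation}

\emph{Step 3: integrability.} Let $t=1/n$, $I=[0,t]$ and $V=a-Y_0'=-B_0$. The variables $V,X_t,Y_t$ are independent, and so are $V,Y_0$. Hence
\[
E\,w(X_t)=E\big[(a-2V)\,(\one_{\{A_t\ge B_0\}}-\one_{\{A_0\ge B_0\}})\big].
\]
Suppose that $M_I-m_I<a$. There are three cases.
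\begin{itemize}
\item If $M_I-a<B_0\le m_I$, then for all $c$ slightly below $B_0$ the path stays in $(c,c+a)$ during $I$. Its exit side is the same from time $0$ as from time $t$, so the indicators agree.
\item If $B_0>m_I$, then $A_0<B_0$ by \eqref{trap2}. The indicators can differ only on $C_I$.
\item If $B_0\le M_I-a$, then $A_0\ge B_0$ by \eqref{trap2}. The indicators can differ only on $C_I'$.
\end{itemize}
By \eqref{count}, $nE\,w(X_{1/n})\le a(5EN+2)$. The measures $nP(X_{1/n}\in\cdot\,)$ converge vaguely to $\nu_X$ on $\R\setminus\{0\}$ \cite[Corollary 8.9]{Sato}. Since $w$ is nonnegative and is continuous on $(-a,a)$, it is $\nu_X$-integrable there. Outside $(-a,a)$, $w$ is bounded and $\nu_X$ is finite.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that neither coordinate of $u$ is monotone or compound Poisson. If one rectangle is separating, then the processes $u^{(1)}$ and $u^{(2)}$ are independent.
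\end{theorem}

\begin{proof}
Changing the sign of a coordinate preserves the hypothesis and the conclusion. By Lemma \ref{atoms} we may therefore assume $\mu_1\{0\}=\mu_2\{0\}=0$. Let $w$ and $V$ be as in Lemma \ref{weight} for $u^{(1)}$. Then
\[
\Lambda(C)=\int w(y_1)\one_C(y_2)\,\nu^\circ(dy)
\]
defines a \emph{finite nonnegative} measure on $\R\setminus\{0\}$. We show that it vanishes.

Call $G\in\cH_2(a_2)$ admissible if $G'(0)=0$ or if $u^{(2)}$ has bounded variation. In either case $\rho G'(0)=0$ and $\int|G|\,d\nu_2<\infty$. By \eqref{gamma} and Fubini's theorem,
\[
\int[h_1(x+y_1)-h_1(x)]\,G(y_2)\,\nu^\circ(dy)=0
\]
for almost every $x\in(0,a_1)$. By right continuity this holds for every $x\in[0,a_1)$. Put $x=V$, multiply by $a_1-2V$, and take expectations. We obtain
\begin{equation}\label{lam}
\int G\,d\Lambda=0\qquad\text{for every admissible }G.
\end{equation}

Let $q(x)=\int[h_2(x+y)-h_2(x)]\,\Lambda(dy)$. If $G$ comes from $\phi$, then $\int G\,d\Lambda=\int\phi q\,dx$ and $G'(0)=\int\phi\,d\mu_2$. A linear functional that vanishes on the kernel of another is a multiple of it. So \eqref{lam} gives a constant $b$ with
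\[
q(x)\,dx=b\,\mu_2(dx)\quad\text{on }(0,a_2),
\]
and $b=0$ if $u^{(2)}$ has bounded variation.

Suppose that $b\ne0$. By Lemma \ref{atoms}, $h_2$ is then continuous on $[0,a_2]$, with $h_2(0)=0$ and $h_2(a_2)=1$. It is also Lipschitz, and almost everywhere
\[
-\Lambda(\R)\,h_2\le b\,h_2'\le\Lambda(\R)\,(1-h_2).
\]
If $b<0$, Gronwall's inequality gives $h_2=0$ on $[0,a_2]$. If $b>0$, it gives $1-h_2(a_2)>0$. Both are false, so $b=0$. By right continuity, $q=0$ on $[0,a_2)$.

The equation $q(0)=0$ reads $\int h_2\,d\Lambda=0$. Thus $\Lambda(0,\infty)=0$ by \eqref{proper}. Moreover,
\begin{equation}\label{neg}
\int_0^{a_k}[h_k(x+y)-h_k(x)]\,dx=-\int_{a_k+y}^{a_k}h_k(x)\,dx<0\qquad(y<0).
\end{equation}
Integrating $q$ over $(0,a_2)$ now gives $\Lambda=0$. Since $w>0$ on $(0,\infty)$, we conclude that $\nu^\circ\{y_1>0\}=0$. Exchanging the sensors gives $\nu^\circ\{y_2>0\}=0$.

Suppose that $\rho\ne0$. Then both coordinates have unbounded variation, so neither $\mu_k$ has atoms. The argument above then applies to $-u$ as well, and gives $\nu^\circ=0$. This contradicts \eqref{gamma}, because $F'(0)$ and $G'(0)$ can be chosen nonzero. Hence $\rho=0$.

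Finally, let $0\le\phi_k\uparrow1$ on $(0,a_k)$ in \eqref{gamma}. The measure $\nu^\circ$ is carried by the open negative quadrant. There the integrand is nonnegative and, by \eqref{neg}, increases to a strictly positive limit. Hence $\nu^\circ=0$.
\end{proof}

\begin{remark}
Pairwise independent coordinates of a L\'evy process are mutually independent. So for any number of sensors, none monotone or compound Poisson, one separating rectangle for each pair forces mutual independence.
\end{remark}

\section{Recovery of the Generator and the Compound Poisson Case}
\label{all}

The decision of a compound Poisson sensor depends on the sizes of its jumps but not on their times. Two such sensors can therefore share a clock and still decide independently. To find all examples, we determine which operators annihilate the exit probabilities.

Let $X$ be non-monotone, with generator $\cL_X$ and Gaussian variance $\sigma^2$. Write $\mu^b$ and $h^b$ for the objects attached to the interval $(0,b)$. Let $D$ denote differentiation and $\delta_a$ the unit mass at $a$. There is a distribution $T$ such that
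\[
\cL_Xf=T*f'
\]
for all smooth $f$ with compactly supported derivative. On $z<0$ it is the function $T(z)=\nu_X(-z,\infty)$. If $F\in\cH(b)$ comes from $\phi$, then $(U*F')(0)=\langle U*\mu^b,\phi\rangle$ for every distribution $U$. So Lemma \ref{orth} says that $T*\mu^b=0$ on $(0,b)$.

Take a smooth $f$ supported in $[-1,1]$, with $0\le f\le f(0)=1$ and $f''(0)<0$. Then
\begin{equation}\label{bump}
\cL_X[f(\cdot/\eta)](0)\le\tfrac12\sigma^2f''(0)\eta^{-2}-\nu_X\{|y|>\eta\}.
\end{equation}
The right side stays below a negative constant as $\eta\downarrow0$. If $T$ were smooth near $0$, the left side would tend to $0$. Distributional solutions of homogeneous linear differential equations with constant coefficients are smooth. Hence, for a polynomial $Q$,
\begin{equation}\label{free}
Q(D)T=0\text{ near }0\quad\Longrightarrow\quad Q=0 .
\end{equation}

\begin{lemma}\label{kernel}
Let $U$ be a real distribution such that $U*\mu^b=0$ on $(0,b)$ for every $b>0$. Then $U=Q(D)T$ for a real polynomial $Q$.
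\end{lemma}

\begin{proof}
Fix $a>0$, and write $\mu=\mu^a$. It suffices to prove the identity on $(-a,a)$, since \eqref{free} then shows that $Q$ does not depend on $a$.

Replace each jump of $X$ of absolute size greater than $2a$ by a jump of size $2a$ with the same sign. This changes neither $\mu^b$ for $b\le2a$ nor $T$ on $(-2a,2a)$. Also multiply $U$ by a smooth cutoff equal to $1$ on $[-2a,2a]$. We will use only $b\le2a$, so we may assume that $T$ and $U$ have compact support. If a distribution $W$ vanishes on $(0,a)$, write $W=W_-+W_+$, with parts supported in $(-\infty,0]$ and $[a,\infty)$.

\emph{Step 1: a second solution.} For $0<\varepsilon<a$, put
\[
k_\varepsilon=\frac{h^a-h^{a+\varepsilon}}{\varepsilon},\qquad
k^*_\varepsilon=\frac{h^{a+\varepsilon}(\cdot+\varepsilon)-h^a}{\varepsilon}.
\]
These measure the effects of raising the upper threshold and of lowering the lower one, and both are nonnegative. Their sum is a probability density on $[-\varepsilon,a+\varepsilon]$. It converges weakly to $\mu$, because $h^{a+\varepsilon}\le h^a\le h^{a+\varepsilon}(\cdot+\varepsilon)$. Along a subsequence, $k_\varepsilon$ and $k_\varepsilon^*$ converge weakly to nonnegative measures with $\kappa+\kappa^*=\mu$. Passing to the limit in the hypothesis, we find that
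\[
\alpha=T*\mu,\qquad\beta=T*\kappa',\qquad p=U*\mu,\qquad q=U*\kappa'
\]
all vanish on $(0,a)$.

Let $g$ be $h^a$ or $k_\varepsilon$, in the version given by the actual exit probabilities. Then $g\ge0$, $g=0$ on $(-\infty,0]$, and $g(x+X)$ is a martingale up to the exit from $(0,a)$. Let $S$ be the exit time of $X$ from $(-\eta,\eta)$. For $x<a-\eta$, an exit from $(0,a)$ strictly before $S$ is downward. So $g(x)\le E\,g(x+X_{t\wedge S})$. The argument of Lemma \ref{orth}, with $\phi\ge0$, gives $T*g'\ge0$ on $(-\infty,a)$. Thus $\alpha_-$ and $\beta_-$ are finite nonnegative measures. Put $c=\beta_-(\R)$.

The reflection $X\mapsto-X$, $x\mapsto a-x$ exchanges $\kappa$ and $\kappa^*$. It replaces $c$ by the total mass of $(T*(\kappa^*)')_+=\alpha_+'-\beta_+$. This is again $c$, because $\alpha_+'$ and $\beta$ are derivatives of compactly supported distributions and so have total mass zero.

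\emph{Step 2: $c>0$.} Suppose that $c=0$. Then $\beta$ vanishes on $(-\infty,a)$, and so does its compactly supported primitive $T*\kappa$. Let $K$ be the distribution function of $\kappa$, convolved with a smooth probability density supported in $(0,\eta)$. Then $\cL_XK=0$ on $(-\infty,a)$. With $S=\inf\{t:X_t\ge a\}$, Dynkin's formula gives
\[
0=K(0)=E\,K(X_{t\wedge S})\ge\kappa[0,a-\eta]\,P(S\le t).
\]
Since $P(S<\infty)>0$, we get $\kappa=m\delta_a$ for some $m$. By reflection, $\kappa^*=(1-m)\delta_0$, and \eqref{proper} gives $0<m<1$. So $X$ is compound Poisson, by Lemma \ref{atoms}. But $T*\delta_a=0$ on $(-\infty,a)$ says that $X$ has no positive jumps. Then $X$ is monotone, a contradiction.

\emph{Step 3: elimination.} Since $\mu*\beta=\kappa'*\alpha$ and $\mu*q=\kappa'*p$, we may define
\begin{align*}
\omega_T&=\mu*\beta_--\kappa'*\alpha_-=\kappa'*\alpha_+-\mu*\beta_+,\\
\omega_U&=\mu*q_--\kappa'*p_-=\kappa'*p_+-\mu*q_+ .
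\end{align*}
Each is supported both in $(-\infty,a]$ and in $[a,\infty)$. Hence $\omega_T=Q_T(D)\delta_a$ and $\omega_U=Q_U(D)\delta_a$ for polynomials $Q_T,Q_U$. The first expression for $\omega_T$ and the second for $\omega_U$ give
\[
U*\omega_T-T*\omega_U=(p_-*\beta_--q_-*\alpha_-)-(p_+*\beta_+-q_+*\alpha_+).
\]
The right side vanishes on $(0,2a)$. Therefore $Q_T(D)U=Q_U(D)T$ on $(-a,a)$.

The distribution $\omega_T$ has total mass $c$. Its primitive $h^a*\beta_--\kappa*\alpha_-$ is a bounded function minus a nonnegative measure. This forces $Q_T(D)=c-eD$ with $e\ge0$. Apply the same argument after reflection, which changes the sign of $D$. We obtain $e^*\ge0$ and a polynomial $Q_U^*$ such that, on $(-a,a)$,
\[
(c-eD)U=Q_U(D)T,\qquad(c+e^*D)U=Q_U^*(D)T .
\]
A convex combination of these equations has left side $cU$. Dividing by $c$ completes the proof.
\end{proof}

\begin{theorem}\label{inverse}
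Let $X$ and $\widetilde X$ be non-monotone real L\'evy processes. Suppose that they leave each interval $(l,r)$, $l<0<r$, upward with the same probability. Then $\widetilde X$ has the law of $(X_{ct})_{t\ge0}$ for some $c>0$.
\end{theorem}

\begin{proof}
Lemma \ref{kernel} gives $\widetilde T=Q(D)T$ and $T=\widetilde Q(D)\widetilde T$. By \eqref{free}, $Q\widetilde Q=1$. So $Q$ is a constant $c$, and $\cL_{\widetilde X}=c\cL_X$. By \eqref{bump}, $c>0$.
\end{proof}

\begin{lemma}\label{finite}
Let $s$ be a finite signed measure on $\R\setminus\{0\}$ with $\int F\,ds=0$ for all $F\in\bigcup_{b>0}\cH(b)$. If $X$ is compound Poisson, then $s$ is a multiple of $\nu_X$. Otherwise $s=0$.
\end{lemma}

\begin{proof}
The operator $f\mapsto\int[f(\cdot+y)-f]\,s(dy)$ has the form $U*f'$. By Lemma \ref{kernel} it equals $Q(D)\cL_X$ on $C_c^\infty(\R)$. Write $Ee^{i\theta X_t}=e^{t\Psi(\theta)}$. Fourier transformation gives
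\[
\int(e^{i\theta y}-1)\,s(dy)=Q(i\theta)\Psi(\theta),
\]
and the left side is bounded. If $Q=0$, then $s=0$. Otherwise $\Psi$ is bounded, so $X$ is compound Poisson \cite[Corollary I.3]{Ber}. The average of $-\operatorname{Re}\Psi$ over $[0,n]$ then tends to $\nu_X(\R)>0$, so $\Psi$ does not vanish at infinity. Hence $Q$ is constant, and $s=Q\nu_X$.
\end{proof}

\begin{definition}
The \emph{trace} of a compound Poisson process is the sequence of its successive jump sizes. The trace of any other L\'evy process is the process itself.
\end{definition}

\begin{theorem}\label{class}
Suppose that neither coordinate of $u$ is monotone. The following are equivalent.
\begin{enumerate}
\item[(i)] Every rectangle is separating.
\item[(ii)] We have $\rho=0$ and
\[
\nu^\circ=A\otimes\nu_2+\nu_1\otimes B
\]
for finite signed measures $A,B$ on $\R\setminus\{0\}$. Here $A=0$ unless $u^{(2)}$ is compound Poisson, and $B=0$ unless $u^{(1)}$ is compound Poisson.
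\item[(iii)] The traces of $u^{(1)}$ and $u^{(2)}$ are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
If neither coordinate is compound Poisson, this follows from Theorem \ref{main}. By symmetry, assume that $u^{(2)}$ is compound Poisson. Then $\rho=0$ and $\nu^\circ$ is finite.

Assume (i). Let $A$ be the first marginal of $\nu^\circ$ divided by $\nu_2(\R)$, and put $\Theta=\nu^\circ-A\otimes\nu_2$. Fix $F\in\bigcup_b\cH_1(b)$. By \eqref{gamma} and Lemma \ref{finite}, the signed measure
\[
C\mapsto\int F(y_1)\one_C(y_2)\,\nu^\circ(dy)
\]
is a multiple of $\nu_2$. Comparing total masses, the factor is $\int F\,dA$. Thus $\int F(y_1)\,\Theta(dy_1\times C)=0$ for every Borel set $C$ and every such $F$. Now apply Lemma \ref{finite} to $u^{(1)}$. If $u^{(1)}$ is not compound Poisson, then $\Theta=0$. Otherwise $\Theta=\nu_1\otimes B$ with $B(C)=\Theta(\R\times C)/\nu_1(\R)$. This proves (ii).

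Assume (ii). If $u^{(k)}$ is compound Poisson, let $\Phi_k$ be a bounded measurable function of finitely many of its successive jump sizes. Otherwise let $\Phi_k=\exp(i\int\theta\,du^{(k)})$, where $\theta$ is a deterministic step function with compact support. Let $M^{(k)}_t=E[\Phi_k\mid\mathcal F_t]$, in the filtration of $u$.

By independence of increments, the jumps of $M^{(k)}$ have the form $H_t^{(k)}(\Delta u_t^{(k)})$, where $H^{(k)}$ is bounded and predictable and $H_t^{(k)}(0)=0$. In the compound Poisson case, $M_t^{(k)}$ is obtained by averaging $\Phi_k$ over the jump sizes not yet seen, so $\int H_t^{(k)}\,d\nu_k=0$. The martingale $M^{(2)}$ is piecewise constant, with a bounded number of jumps. Integration by parts and the compensation formula give
\[
E[M_t^{(1)}M_t^{(2)}]-E\Phi_1\,E\Phi_2=E\int_0^t\!\!\int H_v^{(1)}(y_1)H_v^{(2)}(y_2)\,\nu^\circ(dy)\,dv .
\]
By (ii), the inner integral is zero. Letting $t\to\infty$ gives $E[\Phi_1\Phi_2]=E\Phi_1\,E\Phi_2$, which proves (iii).

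Finally, (iii) implies (i), because $d_k$ is a function of the trace of $u^{(k)}$.
\end{proof}

\begin{remark}
One rectangle is not enough in Theorem \ref{class}. Let both coordinates jump at the times of one Poisson process. At each time, give the two jumps a common absolute value, uniform on $\{1,2\}$, and independent fair signs. In the unit square the decisions are given by the first signs, so the square is separating. The traces are dependent.
\end{remark}

\section{Applications}
\label{app}

We first return to the tests of \cite{RS}. Suppose that the observed pair is a L\'evy process under each hypothesis. Suppose also that stream $k$ has one of two distinct, locally equivalent laws, according to whether its own signal is present. The marginal log-likelihood ratios then form a L\'evy process $u$. Neither coordinate is monotone, since one of $e^{\pm u_t^{(k)}}$ has mean one.

In the drift test, each $u^{(k)}$ is a Brownian motion with drift. A rectangle is therefore separating exactly when $\rho=0$. In the jump test, a L\'evy measure $\pi$ on $(0,\infty)$ is tested against $(1+\lambda_kx)\pi(dx)$, where $\lambda_k>0$. An observed jump $x$ makes $u^{(k)}$ jump by $\log(1+\lambda_kx)>0$. A non-monotone process with only positive jumps is not compound Poisson, so Theorem \ref{main} applies. If the streams share jumps at any positive rate, no rectangle is separating, whatever the Gaussian correlation.

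Likewise, consider a generator whose L\'evy measure is a nonzero product $K_1\otimes K_2$ on $(0,\infty)^2$, which is the form used in \cite{RS}. All its jumps are shared. If its coordinates are non-monotone, then no $\xi_{ij}$ is a product on any closed rectangle. Separation of variables can supply bounds in this case, but never the exact probabilities.

Next we consider two parallel queues. Let each $u^{(k)}$ be reflected at $0$ and at $a_k$. We use the pathwise duality between reflection and absorption (see \cite{Sieg} and \cite[Section XIV.3]{Asm}). Once the oscillation of $u^{(k)}$ on $[0,t]$ exceeds $a_k$, the content at time $t$ is $a_k$ minus the critical point of the path reversed at $t$. Reversing both coordinates together shows that the stationary law is that of $(a_1-Y^{(1)},a_2-Y^{(2)})$. Since $\xi_{11}$ is almost everywhere the distribution function of $(Y^{(1)},Y^{(2)})$, this law is a product exactly when $R$ is separating. Theorem \ref{main} gives the following.

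\begin{theorem}\label{queue}
Let two parallel finite buffers have a two-dimensional L\'evy net input, with neither coordinate monotone or compound Poisson. The stationary contents are independent if and only if the net inputs are independent.
\end{theorem}

Finally, we show that boundedness is essential in Theorems \ref{main} and \ref{queue}. Let
\[
u_t^{(k)}=t-C_t^{(k)}+\sum_{n\le N_t}J_n^{(k)},\qquad k=1,2.
\]
Here $N$ is a Poisson process of rate one. Each $C^{(k)}$ is compound Poisson of rate one, with jumps distributed as an exponential variable $\zeta$ of mean $1/2$. The $J_n^{(k)}$ have density $\frac23e^{-y}$ for $y>0$ and $\frac23e^{2y}$ for $y<0$. All these ingredients are independent. The coordinates share jumps, and neither is monotone or compound Poisson.

Put $g(x)=(1-\frac12e^{-x})\one_{\{x\ge0\}}$. For $x\ge0$, direct integration gives $E\,g(x-\zeta)=1-e^{-x}$. Consequently,
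\[
g'(x)+E\,g(x-\zeta)-g(x)=0,\qquad E\,g(x+J_1^{(k)})=g(x).
\]
Hence $\cL(g\otimes g)=0$ in the closed positive quadrant. So $(g\otimes g)(x+u_t)$, stopped on leaving that quadrant, is a bounded martingale. Both coordinates have $Eu_1^{(k)}=1$ and tend to $+\infty$. Therefore
\[
P\Big(\inf_tu_t^{(1)}\ge-x_1,\ \inf_tu_t^{(2)}\ge-x_2\Big)=g(x_1)g(x_2).
\]
Thus the one-sided tests have independent outcomes for all thresholds. Equivalently, two infinite buffers with the dependent net input $-u$ have a product-form stationary law.

\section{Conclusion}
\label{conc}

For non-monotone L\'evy statistics outside the compound Poisson class, two sequential decisions are independent throughout one rectangle only when the statistics are independent as processes. With all rectangles available, the only dependence that can remain hidden is dependence through the jump times of a compound Poisson coordinate. In one dimension, the exit probabilities determine the generator up to the unit of time.

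Two questions are left open. The first is whether Theorem \ref{main} is stable, that is, whether $\rho$ and $\nu^\circ$ can be bounded in terms of the covariance of the decisions. The second is whether Theorem \ref{queue} extends to finite-buffer networks with routing, where the reflection is oblique and the duality used here does not apply.

\end{document}
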